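# THE GREEDY HEURISTIC IS OPTIMAL FOR MAXIMIZING NONDECREASING SUBMODULAR SET FUNCTIONS ON $p$-SYSTEMS WHEN $p\ge 5/3$

Claude

*Autonomous unpublished manuscript*

An independence system is a $p$-system if, within every subset of its ground set, the sizes of any two maximal independent sets differ by a factor of at most $p$. Fisher, Nemhauser and Wolsey showed that the greedy heuristic attains $1/(p+1)$ times the maximum of a nondecreasing submodular function on such a system. They also asked which heuristics are best possible for a given amount of computation.

We show that for every real $p\ge 5/3$ the greedy heuristic is best possible on the class of all $p$-systems. For fixed $\varepsilon>0$, a randomized algorithm that guarantees $1/(p+1)+\varepsilon$ must make exponentially many value and independence queries. The previous limit was $1-e^{-1/p}$, which is attained when $p=1$. For the same range of $p$ and functions of curvature at most $c$, the best constant is $c/(p+1)+(1-c)/p$, and a reweighted greedy heuristic attains it.

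*Key words:* Optimal Heuristics, Greedy Algorithm, Independence Systems, Submodular Set Functions, Query Complexity, Curvature

## 1. Introduction

Let $(N,\mathcal F)$ be an independence system on $n$ elements. Thus $\emptyset\in\mathcal F$, and every subset of a member of $\mathcal F$ is in $\mathcal F$. For real $p\ge1$, it is a *$p$-system* if $|I|\le p|S|$ whenever $Y\subseteq N$, $I$ is an independent subset of $Y$, and $S$ is a maximal independent subset of $Y$. The 1-systems are the matroids, and an intersection of $P$ matroids is a $P$-system. We study the problem

$$Z=\max\{z(S): S\in\mathcal F\},\qquad (N,\mathcal F)\text{ a }p\text{-system}, \tag{1.1}$$

where $z$ is submodular and nondecreasing and $z(\emptyset)=0$. A *query* asks for the value of a set or asks whether a set is independent. An algorithm must return an independent set.

Jenkyns [10] and Korte and Hausmann [13] proved that the greedy heuristic attains $Z/p$ when $z$ is linear. Fisher, Nemhauser and Wolsey [8] obtained $Z/(P+1)$ for submodular $z$ and $P$ matroids, and noted that their theorem extends to $p$-systems; a proof is written out in [2]. They ended by raising the problem of finding heuristics whose worst case bound is the best possible for the computation used.

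In the special cases that have been studied most, the greedy heuristic is not such a heuristic. For one matroid the best constant is $1-1/e$ rather than $1/2$ [2, 15]. For a fixed number $P\ge2$ of matroids, local search attains $1/(P+\varepsilon)$ [14]. Recent work has raised this to $(2-o(1))/P$ for large $P$ [7, 16].

For problem (1.1) itself, Badanidiyuru and Vondrák [1] showed that polynomially many queries cannot guarantee a constant above $1/p$. Feldman, Harshaw and Karbasi [6] lowered this limit to $1-e^{-1/p}$ for integer $p$, already on the subclass of $p$-extendible systems. For $p=2$ the answer was therefore between $0.333$ and $0.394$. Since $1-e^{-1/p}$ is exact at $p=1$, it is a natural candidate for all $p$. We show that the bound of [8] is the right one as soon as $p\ge5/3$.

Our results are as follows. Let $p\ge5/3$ and $\varepsilon>0$. There is a $\gamma>0$ such that, for all large $n$, every randomized algorithm that makes at most $2^{\gamma n}$ queries has an instance of (1.1) on which

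$$\frac{\text{expected value of the solution found}}{\text{value of an optimal solution}}\le\frac1{p+1}+\varepsilon .$$

The greedy heuristic needs only $O(n^2)$ queries. If the instance is given explicitly by circuits, the same limit holds for polynomial time algorithms unless $\mathrm{NP}=\mathrm{RP}$.

We also determine the best constant between the linear and the general submodular case. The function $z$ has *curvature at most* $c\in[0,1]$ if $z(N)-z(N-v)\ge(1-c)z(\{v\})$ for all $v\in N$. For $p\ge5/3$, the best constant for these functions is

$$R(p,c)=\frac c{p+1}+\frac{1-c}{p}.$$

When $0<c<1$ this exceeds the bound $1/(p+c)$ that Conforti and Cornuéjols [3] obtained for the greedy heuristic.

These limits concern the class of all $p$-systems. Our hard instances are not claimed to be $p$-extendible, and the limits do not apply to intersections of $p$ matroids.

The idea of the construction is as follows. The ground set is divided into groups, and each group hides $K$ elements of total value nearly one. An algorithm that does not find them earns about $1-e^{-x}$ from $xK$ elements of the group. This device is due to Nemhauser and Wolsey [15], and it is combined with a hidden independent set in [6]. If every group can be filled to $x=1/p$, the ratio is $1-e^{-1/p}$. If instead $x$ is spread over the groups exponentially, with the same mean, the ratio is

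$$\int_0^\infty(1-e^{-x})\,pe^{-px}\,dx=\frac1{p+1}.$$

Kapralov, Post and Vondrák [11] force this distribution, with $p=1$, in an online allocation problem. Following [12], their adversary withdraws groups as time passes. In (1.1) no decision is irrevocable, so one fixed independence system must have this effect for every order in which a solution might be built. We use inequalities that require a supply of poorly filled groups in proportion to the number of elements selected. Such inequalities can allow a very small set to block a very large one, which a $p$-system forbids. We prevent this by placing the groups on many geometric scales of weight, with more groups at the lighter scales, and pooling the inequalities across scales.

Section 2 proves that $R(p,c)$ is attainable. Section 3 constructs the independence systems and Section 4 the objective functions. Section 5 proves optimality.

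We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$. We use the following standard facts; for (i) and (ii) see [8, Proposition 1.1].

**Proposition 1.1.** (i) *A set function $z$ is submodular and nondecreasing if and only if each increment $z(S+v)-z(S)$ is nonnegative and nonincreasing in $S$.*

(ii) *Such a function satisfies $z(O)\le z(S)+\sum_{v\in O}[z(S+v)-z(S)]$ for all $O,S\subseteq N$.*

(iii) *The minimum of such a function and a constant is submodular and nondecreasing.*

## 2. The greedy heuristic

**The greedy heuristic for a function $\tilde z$.**

*Initialization.* Put $S^0=\emptyset$ and $t=1$.

*Iteration $t$.* Call $v\notin S^{t-1}$ a candidate if $S^{t-1}+v\in\mathcal F$. If there is none, return $S^{t-1}$. Otherwise add a candidate with the largest increment of $\tilde z$. Call the resulting set $S^t$ and the increment $\delta_t$, and go to iteration $t+1$.

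The next proof is the argument of [8], applied after giving extra weight to the linear part of the objective. The idea of treating the linear part separately comes from work on one matroid by Sviridenko, Vondrák and Ward [17] and Feldman [5].

**Theorem 2.1.** *Let $p\ge1$ and $z=g+\ell$, where $g$ is submodular and nondecreasing, $g(\emptyset)=0$, and $\ell$ is linear and nonnegative. On a $p$-system, the greedy heuristic for $\tilde z=\frac p{p+1}g+\ell$ returns a set $S$ with*

$$z(S)\ge\frac{g(O)}{p+1}+\frac{\ell(O)}p\qquad\text{for all }O\in\mathcal F.$$

**Proof.** Let $S=S^k$. Submodularity gives $\delta_1\ge\dots\ge\delta_k\ge\delta_{k+1}:=0$. Let $U^t$ consist of $S^t$ and all $v$ with $S^t+v\notin\mathcal F$. Since $S^t$ is a maximal independent subset of $U^t$, we have $|O\cap U^t|\le pt$.

For $v\in O$, let $t(v)\ge 1$ be the first $t$ with $v\in U^t$. Then $v$ is a candidate in iteration $t(v)$, so

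$$\delta_{t(v)}\ge\frac p{p+1}[g(S+v)-g(S)]+\ell(v).$$

Summing over $O$ and using Proposition 1.1(ii), we obtain

$$\frac p{p+1}[g(O)-g(S)]+\ell(O)\le\sum_{t=1}^k(\delta_t-\delta_{t+1})|O\cap U^t|\le p\sum_{t=1}^k\delta_t=\frac{p^2}{p+1}g(S)+p\,\ell(S).$$

Rearranging and dividing by $p$ gives the result. ∎

The choice $\ell=0$ recovers the bound $1/(p+1)$ for the ordinary greedy heuristic.

**Corollary 2.1.** *For every $p\ge1$, if $z$ has curvature at most $c$, then $O(n^2)$ queries suffice to find a solution of* (1.1) *of value at least $R(p,c)Z$.*

**Proof.** Put $\ell(v)=z(N)-z(N-v)$ and $g=z-\ell$. Then $g$ is submodular and nondecreasing, and $\ell(O)\ge(1-c)z(O)$ for all $O$. For an optimal $O$, Theorem 2.1 gives

$$z(S)\ge\frac Z{p+1}+\frac{\ell(O)}{p(p+1)}\ge R(p,c)Z.\qquad ∎$$

## 3. A family of $p$-systems

Fix a real number $q>1$, an integer $D\ge q^2$ and an integer $r\ge1$. Later $q$ will be slightly smaller than $p$, $D$ will be a large constant, and $r$ will grow with $n$. Put

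$$K=Dr,\qquad L=D(D+1),\qquad\beta=1+\frac1D,\qquad C_j=D^L\beta^j\quad(0\le j\le L),\qquad C_{-1}=0.$$

The $C_j$ are integers. Since $D\ge2$, $L\ge6$ and $q\le K$,

$$(L+2)(K+q)\le2K(L+2)\le KC_0/D. \tag{3.1}$$

The ground set $N$ is partitioned into $C_L$ *groups*, each with at least $K$ elements. Every group $G$ has a *class* $j(G)\in\{0,\dots,L\}$, and exactly $C_j$ groups have class at most $j$. An element has the class of its group. We write $S[a]$ for the set of elements of $S$ of class at most $a$.

A set $T\subseteq N$ is *planted* if it has exactly $K$ elements in every group. In what follows $T$ is either planted or empty. For $S\subseteq N$ define

$$h_G=\max\{0,\ |S\cap G\cap T|-r\},\qquad x_G=|S\cap G|-h_G .$$

Thus the first $r$ elements taken from $T\cap G$ are counted like ordinary elements. Adding an element of $G$ to $S$ raises one of $x_G,h_G$ by one and leaves the other unchanged.

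For an integer $y\ge j(G)$, call $G$ *open at $y$* if $x_G<r(y-j(G)+1)$, and *closed at $y$* otherwise. A group that is open at $y$ is open at every larger index. Put

$$\sigma_G(y)=\begin{cases}K-h_G&\text{if $G$ is open at $y$},\\0&\text{if $G$ is closed at $y$.}\end{cases}$$

For $0\le a\le y\le L$ define the *load* and the *budget*

$$\Lambda(a,y)=\sum_{j(G)\le a}\min\{x_G,\ r(y-j(G)+1)\},$$

$$B(a,y)=\max_{-1\le b\le a}\Big\{\frac{KC_b}q+\sum_{b<j(G)\le a}\sigma_G(y)\Big\},$$

and set $\Lambda(-1,y)=B(-1,y)=0$. The definition of the budget gives

$$B(a,y)\ge\frac{KC_a}q,\qquad B(a,y)\ge B(a',y)+\sum_{a'<j(G)\le a}\sigma_G(y)\quad(-1\le a'<a). \tag{3.2}$$

Let $\mathcal F_T$ be the family of sets $S$ that satisfy all of the following conditions:

$$|S[a]|\le KC_a/q\quad\text{or}\quad S[a]\subseteq T,\qquad 0\le a\le L, \tag{$A_a$}$$

$$q\,\Lambda(a,y)\le B(a,y),\qquad 0\le a\le y\le L. \tag{$B_{a,y}$}$$

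**Proposition 3.1.** *$(N,\mathcal F_T)$ is an independence system, and $T\in\mathcal F_T$.*

**Proof.** Deleting an element cannot increase a load or decrease a budget, and it preserves each condition $(A_a)$. The set $T$ satisfies every $(A_a)$. For $S=T$ we have $x_G\le r$, so

$$q\Lambda(a,y)\le qrC_a\le KC_a/q\le B(a,y),$$

because $D\ge q^2$. ∎

The next theorem is the main step. Its proof compares a maximal independent set separately with sets inside $T$ and with all other sets. The first comparison uses the second inequality in (3.2), and the other uses the first.

**Theorem 3.1.** *$(N,\mathcal F_T)$ is a $(q+4q^2/D)$-system.*

**Proof.** Let $S$ be a maximal independent subset of $Y$, and let $I\subseteq Y$ be independent. We may assume $S\ne Y$. All quantities $x_G,h_G,\sigma_G,\Lambda,B$ below refer to $S$.

Call a condition *active* if $S+v$ violates it for some $v\in Y\setminus S$. Every $v\in Y\setminus S$ causes at least one violation. If it violates $(A_a)$ or $(B_{a,y})$, its class is at most $a$. If it violates $(B_{a,y})$, its group is also open at $y$, since adding an element to a closed group changes neither $\Lambda(a,y)$ nor $B(a,y)$.

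Adding one element increases a load by at most $1$ and decreases a budget by at most $K$. Also, the first inequality in (3.2) holds for $S+v$. Hence

$$(A_a)\text{ active}\ \Longrightarrow\ KC_a<q\,(|S[a]|+1), \tag{3.3}$$

$$(B_{a,y})\text{ active}\ \Longrightarrow\ KC_a<q^2(|S[a]|+1)\ \text{ and }\ B(a,y)<q\Lambda(a,y)+K+q. \tag{3.4}$$

Let $a^*$ be the largest index $a$ occurring in an active condition, and put $s=|S[a^*]|$. By (3.3) and (3.4),

$$KC_{a^*}<q^2(s+1). \tag{3.5}$$

Since $K\ge q^2$, this implies $s\ge1$, and so $KC_{a^*}<2q^2s$. We shall prove

$$|I[a^*]|\le qs+2KC_{a^*}/D. \tag{3.6}$$

It then follows that $|I[a^*]|\le(q+4q^2/D)s$. Every element of $Y$ of class greater than $a^*$ lies in $S$, so this proves the theorem.

(a) *Suppose $I[a^*]\not\subseteq T$.* Condition $(A_{a^*})$ for $I$ and inequality (3.5) give

$$|I[a^*]|\le KC_{a^*}/q<qs+q.$$

By (3.1), this implies (3.6).

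(b) *Suppose $I[a^*]\subseteq T$.* It suffices to bound the number of elements of $T\cap Y$ of class at most $a^*$. Let $a_0$ be the largest $a$ for which $(A_a)$ is active, with $a_0=-1$ if there is none. By (3.3),

$$|T[a_0]|\le KC_{a_0}\le q|S[a_0]|+q. \tag{3.7}$$

For $a_0<j\le a^*$ define

$$y(j)=\max\{y:\ (B_{a,y})\text{ is active for some }a\ge j\}.$$

This is well defined and nonincreasing in $j$. Divide the classes $a_0<j\le a^*$ into maximal intervals on which $y(j)$ is constant. There are at most $L+1$ intervals.

Consider one interval $a'<j\le a$, on which $y(j)=y$. The condition $(B_{a,y})$ is active. Indeed, some $(B_{a'',y})$ with $a''\ge a$ is active, and $a''>a$ would contradict the maximality of the interval. Let $\sum'$ denote summation over the groups whose class lies in the interval. Using (3.2), then (3.4) and the condition $(B_{a',y})$ for $S$, we obtain

$$\sum{}'\sigma_G(y)\le B(a,y)-B(a',y)\le q[\Lambda(a,y)-\Lambda(a',y)]+K+q\le q\sum{}'x_G+K+q. \tag{3.8}$$

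Suppose that one of these groups $G$ contains an element $v\in Y\setminus S$. Since $j(G)>a_0$, the set $S+v$ violates some $(B_{a'',y''})$ with $a''\ge j(G)$. Then $y''\le y$, and $G$ is open at $y''$ and hence at $y$. Thus $G$ contains at most $K-h_G=\sigma_G(y)$ elements of $T\setminus S$.

Every group has at most $h_G+r$ elements of $T\cap S$. Consequently each group in the interval satisfies

$$|T\cap Y\cap G|\le h_G+r+\sigma_G(y).$$

Since $q>1$ and $x_G+h_G=|S\cap G|$, inequality (3.8) gives

$$\sum{}'|T\cap Y\cap G|\le\sum{}'\big(q|S\cap G|+r\big)+K+q.$$

Add these bounds over all intervals, together with (3.7). The result is

$$|I[a^*]|\le qs+rC_{a^*}+(L+2)(K+q).$$

Since $r=K/D$, inequality (3.1) yields (3.6). ∎

## 4. The objective function

Give each element of class $j$ the weight $\beta^{-j}$, and let $w(S)$ be the total weight of $S$. All planted sets have the same weight, which we call $W$. Define

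$$u_G(S)=\Big(1-\frac1K\Big)^{x_G}\Big(1-\frac{h_G}K\Big),$$

$$f_T(S)=K\sum_G\beta^{-j(G)}\min\Big\{1-\frac1D,\ 1-u_G(S)\Big\}.$$

For $c\in[0,1]$ our objective is

$$z_T=c\,f_T+(1-c)\,w .$$

**Proposition 4.1.** *The function $z_T$ is submodular and nondecreasing, vanishes on $\emptyset$, and has curvature at most $c$. If $T$ is planted, then $z_T(T)\ge(1-1/D)W$.*

**Proof.** Adding an element of $G\setminus T$ decreases $u_G$ by $u_G/K$. Adding an element of $G\cap T$ decreases it by $(1-1/K)^{x_G}/K$, whether it is $x_G$ or $h_G$ that increases. Both amounts are nonnegative and nonincreasing in $S$. By Proposition 1.1, $f_T$ is submodular and nondecreasing, and hence so is $z_T$.

We have $f_T(\{v\})=w(v)$, so $z_T(\{v\})=w(v)$. Every increment of $z_T$ due to a new element $v$ is at least $(1-c)w(v)$. This bounds the curvature.

Finally, for planted $T$ we have $u_G(T)\le1-(K-r)/K=1/D$. Thus $f_T(T)=(1-1/D)W$. ∎

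We next bound the value of the instance with $T=\emptyset$. Define

$$H_q(u)=1-(1+u-q^{-2})e^{-u},$$

$$\alpha(q)=\max\Big\{\frac1{q+1},\ \max_{0\le u\le1/(q(q-1))}H_q(u)\Big\}.$$

The function $\alpha$ is continuous for $q>1$. The following calculation is the source of the restriction $p\ge5/3$.

**Proposition 4.2.** *If $q\ge5/3$, then $\alpha(q)=1/(q+1)$.*

**Proof.** Put $d=q^{-2}$. We have $H_q(0)=d\le1/(q+1)$ and $H_q'(u)=(u-d)e^{-u}\le(u-d)e^{-d}$.

If $q\ge2$, then $1/(q(q-1))\le2d$. Throughout the relevant range,

$$H_q(u)-H_q(0)\le e^{-d}u(u/2-d)\le0.$$

If $5/3\le q\le2$, then $1/(q(q-1))\le0.9$. Since $H_q$ first decreases and then increases, it suffices to check $u=0.9$. From $e^{-0.9}>0.406$ we get

$$H_q(0.9)\le0.2286+0.406\,q^{-2}.$$

The right side equals $0.37476<3/8$ at $q=5/3$ and $0.3301<1/3$ at $q=2$. With $t=1/q$, the function $1/(q+1)-0.406\,q^{-2}=t/(1+t)-0.406\,t^2$ is concave. Hence the inequality holds between these endpoints as well. ∎

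**Proposition 4.3.** *If $S\in\mathcal F_\emptyset$, then*

$$\Lambda(y,y)\le(\alpha(q)+3/D)\,KC_y,\qquad 0\le y\le L.$$

**Proof.** Here $h_G=0$ for every group. Let $M_y=\Lambda(y,y)/(KC_y)$. Let $\Gamma_y$ be the fraction of the groups of class at most $y$ that are closed at $y$.

In passing from $\Lambda(y,y)$ to $\Lambda(y+1,y+1)$, each of these closed groups adds at most $r$, and the open groups add nothing. Each of the $C_y/D$ groups of class $y+1$ also adds at most $r$. Dividing by $rC_y$ gives

$$(D+1)M_{y+1}\le DM_y+\Gamma_y+1/D. \tag{4.2}$$

We claim that, for every $y$,

$$\Gamma_y\le1-qM_y\qquad\text{or}\qquad M_y\le\alpha(q)+1/D. \tag{4.3}$$

If $b=-1$ attains the maximum defining $B(y,y)$, then $B(y,y)=KC_y(1-\Gamma_y)$. The first alternative is then condition $(B_{y,y})$.

Otherwise let $b\ge0$ attain the maximum. Comparing its term with those of the smaller indices shows that

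$$B(b,y)=\frac{KC_b}q,\qquad\sum_{j(G)\le b}\sigma_G(y)<\frac{KC_b}q .$$

The first relation and $(B_{b,y})$ give $\Lambda(b,y)\le KC_b/q^2$. The second says that more than $(1-1/q)C_b$ groups of class at most $b$ are closed at $y$. With $k=y-b$, each of them contributes at least $rk$ to $\Lambda(b,y)$. Therefore

$$u:=k\ln\beta\le\frac kD\le\frac1{q(q-1)}.$$

The groups of classes $b+1,\dots,y$ contribute to $\Lambda(y,y)$ at most

$$r\sum_{j=b+1}^y(C_j-C_{j-1})(y-j+1)=r\sum_{i=b+1}^y(C_i-C_b)=rC_y\big[(D+1)(1-\beta^{-k})-k\beta^{-k}\big].$$

Since $\beta^{-k}=e^{-u}$, we conclude that

$$M_y\le\frac{e^{-u}}{q^2}+\Big(1+\frac1D\Big)(1-e^{-u})-\frac kDe^{-u}\le H_q(u)+\frac1D.$$

This proves (4.3).

Now put $m=\alpha(q)+3/D$ and use induction on $y$. We have $M_0\le r/K=1/D\le m$. Suppose $M_y\le m$. Under the first alternative in (4.3), inequality (4.2) gives

$$(D+1)M_{y+1}\le(D-q)m+1+1/D\le(D+1)m,$$

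since $D\ge q$ and $(q+1)m\ge1+1/D$. Under the second alternative, (4.2) and $\Gamma_y\le1$ give $M_{y+1}\le M_y+1/D\le m$. ∎

**Theorem 4.1.** *Every $S\in\mathcal F_\emptyset$ satisfies*

$$z_\emptyset(S)\le\Big[c\Big(\alpha(q)+\frac4D\Big)+\frac{1-c}q\Big]W.$$

**Proof.** Put $\mu_y=\beta^{-y}-\beta^{-y-1}$ for $0\le y<L$, and $\mu_L=\beta^{-L}$. Then $\beta^{-j}=\sum_{y=j}^L\mu_y$ for $j\le L$. Moreover $\mu_yC_y=C_0/(D+1)$ for $y<L$, and $\mu_LC_L=C_0$. As $L=D(D+1)$,

$$W=K\sum_{y=0}^L\mu_yC_y=KC_0(D+1).$$

Conditions $(A_a)$ give

$$w(S)=\sum_{y=0}^L\mu_y|S[y]|\le W/q.$$

To bound $f_\emptyset(S)$, number the elements of $S$ within each group. Assign to the $i$th element of a group of class $j$ the *level* $j+\lfloor(i-1)/r\rfloor$. Its increment in $f_\emptyset$ is at most $\beta^{-j}(1-1/K)^{i-1}$. Because

$$(1-1/K)^r\le e^{-1/D}\le1/\beta,$$

an element of level $l$ contributes at most $\beta^{-l}$. Exactly $\Lambda(y,y)$ elements have level at most $y$, and $|S|\le KC_L$. Proposition 4.3 now gives

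$$f_\emptyset(S)\le\sum_{y<L}\mu_y\Lambda(y,y)+\mu_L|S|\le KC_0\big[D(\alpha(q)+3/D)+1\big]\le(\alpha(q)+4/D)W.$$

Combining the two bounds proves the theorem. ∎

## 5. Optimal heuristics

It remains to show that an algorithm cannot distinguish a planted instance from the instance with $T=\emptyset$. Say that $S$ *exposes* $T$ if some group $G$ satisfies

$$|S\cap G|\le KC_L\qquad\text{and}\qquad|S\cap G\cap T|>r .$$

**Proposition 5.1.** *If $S$ does not expose $T$, then $z_T(S)=z_\emptyset(S)$, and $S\in\mathcal F_T$ if and only if $S\in\mathcal F_\emptyset$.*

**Proof.** A group with $|S\cap G|\le KC_L$ has $h_G=0$, so it contributes equally to $f_T$ and $f_\emptyset$. For a group with $|S\cap G|>KC_L$, Bernoulli's inequality gives, in both instances,

$$u_G(S)\le(1-1/K)^{|S\cap G|}\le e^{-C_L}\le1/D .$$

Its contribution is therefore the same truncated value in both. This proves the first assertion.

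If some group has $|S\cap G|>KC_L$, then $S$ violates $(A_L)$ in both instances. Otherwise all $h_G$ vanish, and the conditions $(B_{a,y})$ coincide. The conditions $(A_a)$ also coincide, because $S[a]\subseteq T$ then implies $|S[a]|\le rC_a\le KC_a/q$. ∎

We now choose the constants. Let $p\ge5/3$, $c\in[0,1]$ and $\varepsilon>0$. By Proposition 4.2 and the continuity of $\alpha$, we can choose a rational $q\in(1,p)$, and then an integer $D\ge q^2$, such that

$$q+\frac{4q^2}D\le p,\qquad\frac{c(\alpha(q)+4/D)+(1-c)/q}{1-1/D}\le R(p,c)+\frac\varepsilon2 . \tag{5.1}$$

By Theorem 3.1 and Proposition 4.1, every pair $(\mathcal F_T,z_T)$ is then an instance of (1.1) with curvature at most $c$.

**Proposition 5.2.** *Assume* (5.1). *Let $T$ be planted, and let $Z$ be the optimal value of $(\mathcal F_T,z_T)$. Every $S\in\mathcal F_T$ that does not expose $T$ satisfies $z_T(S)\le(R(p,c)+\varepsilon/2)Z$.*

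**Proof.** Propositions 3.1 and 4.1 give $Z\ge(1-1/D)W$. By Proposition 5.1, $S\in\mathcal F_\emptyset$ and $z_T(S)=z_\emptyset(S)$. Apply Theorem 4.1 and (5.1). ∎

### 5.1. Instances given by oracles

**Theorem 5.1.** *Let $p\ge5/3$, $c\in[0,1]$ and $\varepsilon>0$. There is a $\gamma>0$ such that the following holds for all sufficiently large $n$. For every randomized algorithm that makes at most $2^{\gamma n}$ queries, there is an instance of* (1.1) *with $n$ elements and curvature at most $c$ on which the output $S$ satisfies*

$$\mathbf E[z(S)]\le\Big(\frac c{p+1}+\frac{1-c}p+\varepsilon\Big)Z .$$

*The constant $R(p,c)$ is attained with $O(n^2)$ queries.*

**Proof.** The last assertion is Corollary 2.1. Choose $q$ and $D$ as in (5.1), and put

$$r=\lfloor n/(6D^2C_L^2)\rfloor.$$

The number $C_L$ depends only on $D$, so $r$ is at least a constant multiple of $n$ when $n$ is large. We can partition $N$ into $C_L$ groups with at least $6DKC_L$ elements each.

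Choose a planted set $T$ uniformly at random. Fix a set $X$ and a group $G$ with $|X\cap G|\le KC_L$. Any $r$ given elements of $G$ all lie in $T$ with probability at most $(K/|G|)^r$. Hence

$$\Pr\big[|X\cap G\cap T|>r\big]\le\binom{KC_L}{r}\Big(\frac K{|G|}\Big)^r\le\Big(\frac{eDKC_L}{|G|}\Big)^r\le2^{-r}.$$

Thus $X$ exposes $T$ with probability at most $C_L2^{-r}$.

Fix the random choices of the algorithm and run it on $(\mathcal F_\emptyset,z_\emptyset)$. Its queries and its output form a list of at most $2^{\gamma n}+1$ sets, chosen independently of $T$. The probability that one of them exposes $T$ is at most

$$(2^{\gamma n}+1)\,C_L2^{-r}.$$

For small enough $\gamma$ and large $n$, this is at most $\varepsilon/2$.

If none of these sets exposes $T$, Proposition 5.1 shows by induction on the queries that the run on $(\mathcal F_T,z_T)$ is identical. By Proposition 5.2, its output then has value at most $(R(p,c)+\varepsilon/2)Z$. In all other cases the output has value at most $Z$.

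Averaged over $T$ and the random choices, the ratio is therefore at most $R(p,c)+\varepsilon$. Some fixed $T$ satisfies the same bound. ∎

Every nondecreasing function has curvature at most one, so $c=1$ gives our main result.

**Corollary 5.1.** *For every $p\ge5/3$, and in particular for every integer $p\ge2$, no randomized algorithm with $2^{o(n)}$ queries guarantees a constant larger than the greedy bound $1/(p+1)$ for problem* (1.1).

### 5.2. Instances given by circuits

The limit persists when the algorithm may inspect the programs that answer its queries. We follow the method of Dobzinski and Vondrák [4], in which the planted set encodes a satisfying assignment. We use two published results.

(GS) Given $M$ distinct points in $\mathbb F\times\mathbb F$, where $\mathbb F$ is a finite field, and integers $d\ge1$ and $t>\sqrt{dM}$, one can list all polynomials of degree at most $d$ that pass through at least $t$ of the points. The time required is polynomial in $M$ and $|\mathbb F|$ (Guruswami and Sudan [9]).

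(VV) Suppose a randomized polynomial time algorithm finds, with probability bounded away from zero, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani [18]).

**Theorem 5.2.** *Fix $p\ge5/3$ and $\varepsilon>0$. Consider instances of* (1.1) *in which $z$ and membership in $\mathcal F$ are computed by given Boolean circuits. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm guarantees an expected value of at least $(1/(p+1)+\varepsilon)Z$.*

**Proof.** Choose $q$ and $D$ as in (5.1), with $c=1$. Let $\Phi$ be a formula with $\nu$ variables and exactly one satisfying assignment $\xi$. Put $r=2\nu DC_L$, and let $\mathbb F$ be a prime field with $K\le|\mathbb F|\le2K$.

Make each group a copy of $E\times\mathbb F$, where $E$ is a fixed $K$-element subset of $\mathbb F$. In each group, let $T$ be the graph over $E$ of the polynomial whose coefficients are the bits of $\xi$. Then $T$ is planted, and $n$ is polynomial in $\nu$.

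Given $\Phi$ and a set $S$, apply (GS) with $d=\nu$ and $t=r+1$ to each group containing at most $KC_L$ elements of $S$. This is permitted because $\nu KC_L=r^2/2$. Test whether the coefficients of any listed polynomial form a satisfying assignment. If $S$ exposes $T$, this procedure finds $\xi$.

If $\xi$ is found, we know $T$ and can compute $z_T(S)$ and membership in $\mathcal F_T$ from the definitions. If it is not found, Proposition 5.1 lets us compute both answers with $T=\emptyset$. All numbers involved are rationals of polynomial length. Circuits for $(\mathcal F_T,z_T)$ can therefore be built from $\Phi$ in polynomial time, without knowing $\xi$.

By Proposition 5.2, an algorithm with the stated guarantee returns a set that exposes $T$ with probability at least $\varepsilon/2$. Applying the same procedure to that set recovers $\xi$. The theorem follows from (VV). ∎

## 6. Conclusions

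The analysis in [8] uses one property of the constraints: a maximal independent subset of a set is at least $1/p$ times as large as any other independent subset. For $p\ge5/3$, we have shown that the greedy heuristic obtains everything that this property allows with subexponentially many queries. The additional unit in $p+1$, compared with the linear bound $p$, cannot be reduced. Under bounded curvature, one change of weights in the same heuristic is optimal. Any better constant, such as those of [7, 14, 16], must rest on further properties of the constraints.

Some restriction on $p$ is necessary, since the best constant at $p=1$ is $1-1/e$. We do not claim that $5/3$ is the smallest value for which the greedy heuristic is optimal. For $1<p<5/3$, the same proof gives the limit $\alpha(p)$, which we do not claim to be tight. Our construction also does not determine the best constant for $p$-extendible systems.
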